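# Computing the central mean subspace with missing multivariate response: sharp thresholds in the number of responses for generic links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $E(y|x)=g(\beta^\top x)$ with $p$ covariates, a bounded index of fixed dimension $d$, and a smooth unknown link. A fixed number $q$ of responses, of bounded conditional variance, are missing at random with selection probabilities bounded away from zero. For generic links, we determine when the model can be fitted in polynomial time without assuming a form for the covariate distribution. If $q\ge d$, the mean function can be estimated with squared error $n^{-1+\eta}$, for any $\eta>0$. If $q>d$, the central mean subspace can be estimated at the rate $\sqrt{p/n}$, provided that the covariates and the index density are bounded and the information matrix is bounded below. Both results need $n\ge p^A$, with an exponent depending on the link. Neither needs complete cases or a model for the missingness. Both thresholds are sharp under standard complexity assumptions. For generic links with $q\le d$, estimating the subspace is NP-hard under nonuniform reductions unless $q=d$ and the link is an embedding, even on a class where the rate $\sqrt{p/n}$ is statistically attainable. For generic links with $q<d$, the mean function is also intractable if sparse noisy parities are hard to learn.

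*AMS subject classifications:* primary 62H12; secondary 62G08, 68Q17.

*Keywords:* Central mean subspace; Computational complexity; Missing data; Multivariate response; Sufficient dimension reduction.

## 1. Introduction

Many studies record several outcomes together with a long list of covariates. Let $y=(Y_1,\dots,Y_q)^\top$ be the response and $x\in\mathbb R^p$ the covariate vector. Sufficient dimension reduction seeks a $p\times d$ matrix $\beta$ such that $E(y|x)=g(\beta^\top x)$. The smallest such column space is the central mean subspace of Cook and Li [4], and $d$ is its structural dimension.

Sliced inverse regression [16] is easy to compute, but it requires a linearity condition on $x$. The methods of Xia et al. [22], Ma and Zhu [17], and Zhu and Zhong [23] dispense with that condition. Fan, Xu and Liang [6] carried this program over to multivariate responses that are missing at random (MAR), using inverse probability weighted profile least squares. These estimators solve nonconvex problems, and their asymptotic theory treats $p$ as fixed. The structure adaptive methods [5,11] begin with a $p$-dimensional smoother. None of these results says whether the distributional assumptions can be removed at a cost polynomial in $p$.

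Polynomial guarantees are known in more restricted settings. Bruna and Hsu [3] survey the theory for Gaussian covariates. For arbitrary bounded covariates, Kalai [13], Kalai and Sastry [14], and Kakade et al. [12] estimate the mean of a single-index model with a monotone link. Wu and Maggioni [21] treat vector responses whose dimension is at least that of a possibly curved index. They assume that the covariates fill a tube, that the link loses rank only at isolated points, and that the noise used in initialization is small relative to the slice width. On the negative side, hardness is known for particular links, including small threshold networks [1], phase retrieval [7], and periodic functions [18].

In this article we show that, for generic links, the answer is governed by the number of responses. The conditions and the precise meaning of "generic" are given in the theorems.

| | $q<d$ | $q=d$ | $q>d$ |
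|---|---|---|---|
| Mean function | hard, assuming sparse noisy parity is hard | polynomial | polynomial |
| Central mean subspace | NP-hard | polynomial for embeddings, otherwise NP-hard | polynomial, at rate $\sqrt{p/n}$ |

Thus $d+1$ generic responses can replace the linearity condition, even if each subject reports only one of them. A scalar response with $d\ge2$ is generically intractable over the same class of designs, even when the link is known and nothing is missing.

The exact thresholds cannot be reached by considering embeddings alone. Self-intersections survive perturbation when $q\le2d$, and singularities survive when $q<2d$. We handle both through a relative polynomial approximation, derived from the Malgrange preparation theorem. For the converse, we encode Boolean variables in chords joining points at which the link takes equal values.

Section 2 gives the estimators and their properties. Section 3 gives the matching computational limits, and Section 4 contains concluding remarks. The proofs are in the Appendices.

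## 2. Methodology

Fix $d$ and $q$, let $p>d$, and put $K=[-1,1]^d$. Let $\mathcal G$ be the set of $C^\infty$ maps $g:\mathbb R^d\to\mathbb R^q$ with $g(K)\subset(-1,1)^q$. Under locally uniform convergence of all derivatives, $\mathcal G$ is a Baire space. We call $g$ an *embedding* if it is injective on $K$ and its Jacobian $Dg$ has rank $d$ there. Embeddings form an open set.

We observe $n$ independent copies of $(x,\delta_1,\delta_1Y_1,\dots,\delta_q,\delta_qY_q)$, where $\delta_k$ indicates that $Y_k$ is observed. Write $x=(x_d^\top,z^\top)^\top$ with $x_d\in\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $P_n$ denotes the average over the part of the sample in use. For $g\in\mathcal G$ and $L\ge1$, we use the following conditions.

**(C1)** The index $u=\beta^\top x$ lies in $K$ almost surely, and $m(x):=E(y|x)=g(u)$. For every $k$, $\operatorname{var}(Y_k|x)\le L$ and $P(\delta_k=1|x,Y_k)=\pi_k(x)\ge1/L$.

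**(C2)** We have $\beta=(I_d,B^\top)^\top$, $\|\beta\|\le L$ and $\|x\|^2\le Lp$. The index has a density bounded above by $L$. For every $\Theta\in\mathbb R^{(p-d)\times d}$,
$$E\big\|Dg(u)\Theta^\top\{z-E(z|u)\}\big\|^2\ge\|\Theta\|^2/L.\tag{2.1}$$

**(G1)** For each $v\in K$, the ideal generated by $g_k-g_k(v)$, $k\le q$, has finite codimension in the ring of smooth germs at $v$.

**(G2)** Let $\ell(u)=\inf_{u'\in K\setminus\{u\}}\|g(u')-g(u)\|/\|u'-u\|$. There is $C_g$ such that $\{u\in K:\ell(u)<\epsilon\}$ has volume at most $C_g\epsilon$ for all $\epsilon>0$.

Constants $c,C,A$ may depend on $d,q,g,L$ and on fixed tuning exponents. They never depend on $n$, $p$, or other features of the distribution.

**Remark 2.1.** Condition (C1) permits categorical covariates and arbitrary dependence among the $\delta_k$. The normalization in (C2) is that of [6], and (2.1) bounds their matrix $\Omega_1$ from below. By (2.1), the gradients of $m$ span $\operatorname{span}(\beta)$. This space is therefore the central mean subspace whenever the law of $x$ dominates a positive density on a convex support. Conditions (G1) and (G2) allow singularities and self-intersections. For example, they hold for $g(u)=(u_1^2,u_2,u_1u_2)^\top/2$, where $\ell(u)\ge c|u_2|$.

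We first estimate $m$, using an available-case, vector-valued version of the level-set boosting of Globus-Harris et al. [8].

*Step 1.* Fix $\eta\in(0,1)$. Let $r$ be the largest integer with $\binom{p+r}{r}\le n^{\eta/3}$. Divide $[-1,1]^q$ into $H^q$ equal cubes, where $H=\lceil n^{\eta/(3q)}\rceil$. Split the sample into $\lceil\log_2n\rceil$ equal blocks, discarding any remainder, and set $f^{(0)}=0$.

Given $f^{(j)}$, group the next block according to the cube containing $f^{(j)}(x)$. Within each group, regress each $Y_k$ by least squares on the polynomials in $x$ of degree at most $r$, using the subjects with $\delta_k=1$. Truncate the fitted functions to $[-1,1]$ to obtain $f^{(j+1)}$. The last iterate is $\widehat m$.

**Theorem 2.1.** *Suppose that (C1) and (G1) hold. There is $A$ such that, for $n\ge p^A$ and an independent covariate $x$,*
$$E\|\widehat m(x)-m(x)\|^2\le n^{-1+\eta}.$$
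*If $q\ge d$, then (G1) holds on an open dense subset of $\mathcal G$.*

To estimate $d$ and $\beta$, divide the sample into thirds. Apply Step 1 to the first third with $\eta=1/3$.

*Step 2.* Put $\gamma=n^{-1/(q+6)}$ and $a=1/(3q+18)$. Partition $\mathbb R^q$ by a uniformly shifted grid of mesh $\gamma$, and slice the second third according to the cell containing $\widehat m(x)$. Let $\widehat M$ be the pooled within-slice covariance matrix of $x$, with the size of this third as divisor.

Let $\widehat d$ be the number of eigenvalues of $\widehat M$ below $\gamma^{1/3}$. Stop if $\widehat d\notin\{1,\dots,q\}$. Otherwise use $\widehat d$ in place of $d$, partition $\widehat M$ according to $(x_d,z)$, and set
$$B^{(0)}=-\widehat M_{zz}^{-1}\widehat M_{zd}.$$
Generalized inverses are used when necessary. Directions of small within-slice variance also appear in [15,21], where the observed responses are sliced.

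*Step 3.* We apply Gauss–Newton steps to a sieve version of profile least squares. Set
$$h=n^{-a/(10d+10)},\qquad s=\lceil(10d+10)/a\rceil,\qquad\tau=h^{1/(2s+1)},\qquad J=\lceil1/a\rceil,$$
and write $u^{(j)}=x_d+B^{(j)\top}z$. Split the last third into $J+2$ equal blocks.

Partition $\mathbb R^d$ into cubes $Q$ of side $h$ with centers $c_Q$. Retain $Q$ if it contains $u^{(0)}$ for a fraction at least $2\tau h^d$ of the first block. Let $\psi(v,v')$ be the vector with entries
$$1\{v\in Q\}\{(v'-c_Q)/h\}^\alpha,\qquad Q\text{ retained},\quad|\alpha|\le s.$$

On the second block, regress each observed $Y_k$ on $\psi(u^{(0)},u^{(0)})$. Let $G_k(x)$ be the gradient of the fitted polynomial at $u^{(0)}$, and let it be zero outside the retained cubes. For $j=0,\dots,J-1$, use a new block to minimize
$$\sum_{k=1}^qP_n\,\delta_k\big\{Y_k-\theta_k^\top\psi(u^{(0)},u^{(j)})-G_k(x)^\top\Theta^\top z\big\}^2\tag{2.2}$$
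over $(\Theta,\theta_1,\dots,\theta_q)$, and set $B^{(j+1)}=B^{(j)}+\widehat\Theta$. The estimator is $\widehat\beta=(I_d,B^{(J)\top})^\top$.

**Theorem 2.2.** *Suppose that $q\ge d$ and that (C1), (C2), (G1) and (G2) hold. There are $A,C$ such that, for $n\ge p^A$ and $t>0$,*
$$P\big(\widehat d\ne d\ \text{ or }\ \|\widehat\beta-\beta\|>t\sqrt{p/n}\big)\le C(t^{-2}+n^{-a}).$$
*If $q>d$, then (G1) and (G2) hold on an open dense subset of $\mathcal G$. They also hold for every embedding.*

**Remark 2.2.** The three steps use a number of arithmetic operations polynomial in $n$ and $p$. They require no knowledge of $g$, $d$, $L$, $A$ or the $\pi_k$. Appendix B shows that rounded data suffice for Theorem 2.2.

## 3. Computational limits

A computational lower bound is informative only for a problem that is statistically solvable. We therefore add a separation condition.

**(C3)** The link is $L$-Lipschitz on $K$. For every $b=(I_d,\widetilde B^\top)^\top$ with $\|b\|\le L$, and every $L$-Lipschitz $f:\mathbb R^d\to[-1,1]^q$,
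$$\mathcal R(b,f):=E\big\{\|m(x)-f(b^\top x)\|^2+\operatorname{dist}^2(b^\top x,K)\big\}\ge(\|b-\beta\|/p)^L.$$

The distance term expresses the requirement in (C1) that the index lie in $K$.

**Proposition 3.1.** *For any $q$, known $d$ and $L$, and $g\in\mathcal G$, suppose that (C1)–(C3) hold. With $a=1/\{L(4d+8)\}$, exhaustive search followed by Step 3 gives*
$$P\big(\|\widehat\beta-\beta\|>t\sqrt{p/n}\big)\le C(t^{-2}+n^{-a})$$
*for $n\ge p^A$ and $t>0$.*

A *polynomial estimator* for $(g,L)$ is a sequence of randomized Boolean circuits of size $p^{O(1)}$, reading binary digits of $p^{O(1)}$ observations, such that
$$P(\|\widehat\beta-\beta\|\le1/2)\ge2/3$$
for all large $p$ and all distributions satisfying (C1)–(C3) with link $g$. The circuits may depend on $g$.

**Theorem 3.1.** *Let $q\le d$. There is an open set $\mathcal H\subset\mathcal G$ with the following properties.*

*(a) If $q<d$, then $\mathcal H$ is dense. If $q=d$, its union with the set of embeddings is dense.*

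*(b) For $g\in\mathcal H$ and $L\ge L_0(g)$, no polynomial estimator exists unless $\mathrm{NP}\subset\mathrm{P/poly}$. This remains true when attention is restricted to fully observed binary responses for which $\operatorname{span}(\beta)$ is the central mean subspace.*

**Corollary 3.1.** *Assume that $\mathrm{NP}\not\subset\mathrm{P/poly}$. For every $d$ and $q$, there is an open dense set of links on which the following holds for $L\ge L_0(g)$. A polynomial estimator exists if and only if $K\cap g^{-1}\{g(u)\}=\{u\}$ for almost every $u\in K$.*

Finally, consider estimation of $m$. Call $g$ *learnable with exponent $A$* if, for all $p>d$ and $\epsilon\in(0,1/2]$, some randomized circuit of size $(p/\epsilon)^A$ maps a sample and an independent $x$ to a value $\widehat m(x)$ with $E\|\widehat m(x)-m(x)\|^2\le\epsilon$. This must hold under every fully observed model (C1) with $x\in\{0,1\}^p$ and $y\in\{\pm1\}^q$. By Theorem 2.1, every link satisfying (G1) is learnable with some exponent.

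We use the following form of the sparse noisy parity hypothesis. The known algorithms for this problem take time $N^{\Omega(k)}$; see [19].

**(SP)** For every $A$, there is $k$ for which randomized circuits of size $N^A$ cannot perform the following task for all large $N$. For each $S\subset\{1,\dots,N\}$ with $|S|=k$, the circuit must predict $(-1)^{\sum_{i\in S}\omega_i}$ at a fresh uniform $\omega\in\{0,1\}^N$ with probability $0.9$. It receives uniform examples whose labels are flipped independently with probability $1/4$.

**Theorem 3.2.** *If $q<d$ and (SP) holds, the links that are learnable with some exponent form a meagre subset of $\mathcal G$.*

## 4. Concluding remarks

For generic links, and under the conditions and complexity assumptions above, the mean is computable exactly when $q\ge d$. The subspace is computable exactly when the mean determines the index almost everywhere. Missingness at random with selection probabilities bounded away from zero changes neither threshold.

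The exponent $A$ can be large, and no claim about practical performance is made. The lower bounds concern worst-case designs, so they do not conflict with results for Gaussian covariates. Nongeneric links can behave differently: for example, polynomial links are learnable for every $q$. When $q<d$, our hard distributions satisfy (C3) even without its distance term. When $q=d$, our verification of (C3) uses that term.

## Appendix A. Proof of Theorem 2.1

We use two published results.

*Malgrange preparation theorem* [9, Chapter IV, §3]. If the ideal in (G1) has finite codimension at $v$, then the smooth germs at $v$ form a finitely generated module over the smooth germs at $g(v)$, acting by composition with $g$.

*Truncated least squares* [10, Theorem 11.3]. Suppose that a regression function $\mu$ is bounded by one and the conditional variance is at most $L$. Least squares over a $D$-dimensional linear space $\mathcal F$, based on $n'$ observations and truncated to $[-1,1]$, has expected squared $L^2$ error at most
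$$C_0LD(1+\log n')/n'+8\inf_{f\in\mathcal F}\|f-\mu\|_{L^2}^2,$$
where $C_0$ is universal.

**Lemma A.1.** *Assume (G1). For every integer $s\ge1$ and every $\kappa>0$, there is $r_0$ with the following property. For each $t\in\mathbb R^q$, some polynomial map $Q_t$ of degree at most $r_0$ satisfies*
$$\|g(u)-Q_t(u)\|\le\kappa\|g(u)-t\|^s,\qquad u\in K.\tag{A.1}$$
*The coefficients of $Q_t$ are bounded uniformly in $t$.*

**Proof.** Fix $v\in K$, and let $F$ be a column of module generators supplied by the preparation theorem. For each $j\le d$, there is a smooth matrix germ $H_j$ such that $u_jF(u)=H_j\{g(u)\}F(u)$. Multiplication by the adjugate shows that $\det[u_jI-H_j\{g(u)\}]$ annihilates every generator. It therefore annihilates the germ $1$, so it vanishes near $v$.

Extend the entries of $H_j$ to smooth functions of compact support. Cover $K$ by finitely many of these neighborhoods and multiply the determinants. We obtain monic polynomials $W_j(\cdot\,;t)$ of a fixed degree $N$, with coefficients Lipschitz in $t$, such that $W_j\{u_j;g(u)\}=0$ on $K$. Hence
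$$|W_j(u_j;t)|\le C\|g(u)-t\|,\qquad u\in K.$$
Project each complex root of $W_j(\cdot\,;t)$ to its nearest point $\tau_{jl}\in[-1,1]$. This does not increase its distance from $u_j$, so
$$\prod_{l=1}^N|u_j-\tau_{jl}|\le C\|g(u)-t\|.\tag{A.2}$$

Let $\mathcal I_j$ denote Hermite interpolation in the variable $u_j$ at these nodes, each repeated $s$ times. Put $\mathcal I=\mathcal I_1\cdots\mathcal I_d$. Then
$$\mathrm{Id}-\mathcal I=\sum_j(\mathrm{Id}-\mathcal I_j)\mathcal I_1\cdots\mathcal I_{j-1}.$$
Divided differences are bounded by the corresponding derivatives, whatever the spacing of the nodes. Newton's interpolation formula and (A.2) thus give, for every smooth $R$,
$$\|(R-\mathcal IR)(u)\|\le C\|R\|_{C^{dNs}(K)}\|g(u)-t\|^s,$$
with $C$ independent of $R$ and $t$.

Choose a polynomial map $P$ with $\|g-P\|_{C^{dNs}(K)}\le\kappa/C$, and set $Q_t=P+\mathcal I(g-P)$. This gives (A.1) with $r_0=\max(\deg P,dNs)$. Newton's formula also bounds the coefficients. □

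*The risk bound.* Let $R_j=E\|f^{(j)}(x)-m(x)\|^2$, and let $t_j(x)$ be the center of the cube containing $f^{(j)}(x)$. Fix an integer $s\ge3q/(2\eta)$, so that $H^{-2s}\le1/n$. Since $m$ and $f^{(j)}$ take values in $[-1,1]^q$,
$$E\|m(x)-t_j(x)\|^{2s}\le C_{s,q}(R_j+1/n).$$
Choose $\kappa$ with $8L\kappa^2C_{s,q}\le1/2$. For $A$ large, $n\ge p^A$ implies $r\ge r_0$.

Condition on the earlier blocks. Apply the least squares bound to the response $\delta_kY_k$ and the covariate $(x,\delta_k)$, whose regression function is $\delta_km_k(x)$. The fitting space consists of $\delta_k$ times the groupwise polynomials, and it has dimension at most $Cn^{2\eta/3}$. It contains $\delta_k$ times the $k$th coordinate of $Q_{t_j(x)}(\beta^\top x)$.

Summing over $k$ and using (A.1) and $1/L\le\pi_k\le1$, we obtain
$$R_{j+1}\le R_j/2+Cn^{-1+2\eta/3}\log^2n.$$
Since $R_0\le q$, the last iterate has risk at most $Cn^{-1+2\eta/3}\log^2n$. This is at most $n^{-1+\eta}$ after increasing $A$.

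*Genericity of (G1).* Let $\mathcal O_v$ be the ring of germs, $\mathfrak m_v$ its maximal ideal, and $\mathfrak a_v$ the ideal in (G1). We have
$$\dim\mathcal O_v/\mathfrak a_v\le N\iff\dim\mathcal O_v/(\mathfrak a_v+\mathfrak m_v^{N+1})\le N.\tag{A.3}$$
Indeed, the right side forces two successive ideals $\mathfrak a_v+\mathfrak m_v^j$, $0\le j\le N+1$, to coincide. Nakayama's lemma then gives $\mathfrak m_v^N\subset\mathfrak a_v$.

The right side of (A.3) is a lower bound on the rank of a matrix of Taylor coefficients, so it is open in $(v,g)$. Compactness of $K$ shows that (G1) is open.

Suppose that $q\ge d$. Approximate any link by a polynomial map of degree less than some $r'$, and add $\epsilon u_j^{r'}$ to its $j$th coordinate for $j\le d$, with $\epsilon\ne0$ small. Modulo the resulting $g_j-g_j(v)$, every polynomial reduces to one of degree less than $r'$ in each variable. Thus (A.3) holds with $N=(r')^d$ for every $v$. This proves density. □

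## Appendix B. Proof of Theorem 2.2

**Lemma B.1.** *Under the assumptions of Theorem 2.2, for $n\ge p^A$, Step 2 gives $\widehat d=d$ and $\|B^{(0)}-B\|\le n^{-a}$ with probability at least $1-n^{-a}$.*

**Proof.** Let $\widehat S$ and $S$ be the cells containing $\widehat m(x)$ and $m(x)$. Theorem 2.1 and the random shift give
$$P(\widehat S\ne S)\le Cn^{-1/3}/\gamma\le C\gamma.$$
Given the shift, put $M=E\operatorname{cov}(x|S)$. For a unit vector $b$,
$$b^\top\widehat Mb=\min_{|\varphi|\le\sqrt{Lp}}P_n\{b^\top x-\varphi(\widehat S)\}^2,$$
and $b^\top Mb$ has the analogous population representation.

Replacing $\widehat S$ by $S$ changes the criterion by at most $4LpP_n(\widehat S\ne S)$. Next, expand the square and bound the errors in the moments of orders zero, one and two within each cell. Replacing $P_n$ by expectation then has expected uniform error at most
$$Cp\sum_{S_0}\{P(S=S_0)/n\}^{1/2}\le Cp(\gamma^{-q}/n)^{1/2}\le Cp\gamma.$$
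Therefore $E\|\widehat M-M\|_{\rm op}\le Cp\gamma$. For $A$ large, Markov's inequality gives
$$\|\widehat M-M\|_{\rm op}\le\gamma^{1/2}\tag{B.1}$$
with probability at least $1-\gamma^{1/3}=1-n^{-a}$.

Since $S$ is a function of $u$, (2.1) with matrices of rank one gives
$$M_{zz}\succeq E\operatorname{cov}(z|u)\succeq cI.$$
For each cell meeting $g(K)$, choose $u_S\in K$ with $g(u_S)\in S$. Then $\|u-u_S\|\le C\min\{1,\gamma/\ell(u)\}$. By (G2) and the density bound,
$$\operatorname{tr}(\beta^\top M\beta)\le E\|u-u_S\|^2\le C\int_0^1P\{\ell(u)<\gamma/\sqrt v\}\,dv\le C\gamma.$$

As $\beta^\top\beta\succeq I$, the matrix $M$ has $d$ eigenvalues at most $C\gamma$. By interlacing, its other eigenvalues are at least $c$. Thus (B.1) implies $\widehat d=d$.

Finally, $B^{(0)}-B=-\widehat M_{zz}^{-1}(\widehat M\beta)_z$, and
$$\|M\beta\|^2\le\|M\|_{\rm op}\operatorname{tr}(\beta^\top M\beta)\le Cp\gamma.$$
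Hence $\|B^{(0)}-B\|\le C\sqrt{p\gamma}\le n^{-a}$. □

**Lemma B.2.** *Let $g\in\mathcal G$, assume (C1) and (C2), and fix $a\in(0,1/4]$. Suppose that $B^{(0)}$ is deterministic and $\|B^{(0)}-B\|\le n^{-a}$. For $n\ge p^A$, Step 3 satisfies*
$$P\big(\|B^{(J)}-B\|>t\sqrt{p/n}\big)\le C(t^{-2}+n^{-a}).$$

**Proof.** We have $n^{-a}=h^{10d+10}$ and $h^s\le1/n$. By increasing $A$, any fixed constant times a fixed power of $p$ can be made smaller than any fixed positive power of $n$.

In particular, consider a block average of independent vectors or matrices with second moments at most $Cp^2$. By Chebyshev's inequality, it is within $n^{-a}$ of its mean except with probability $Cp^2n^{2a-1}\le n^{-a}$. We use this fact a bounded number of times, always conditioning on earlier blocks.

Put $\Delta_j=\|B^{(j)}-B\|$. As long as $\Delta_j\le n^{-a}$,
$$\|u^{(j)}-u\|\le\sqrt{Lp}\,\Delta_j\le h^{10d+9}.\tag{B.2}$$
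By the density bound, $u^{(0)}$ and $u$ lie in different cubes with probability at most $Ch^{10d+8}$. When they lie in the same cube,
$$\|\psi(u^{(0)},u^{(j)})-\psi(u,u)\|\le Ch^{10d+8}.\tag{B.3}$$
Both vectors always have norm at most $C$.

*The retained cubes.* Apply the deviation bound to the vector of cube indicators. Retained cubes then have $P(u\in Q)\ge\tau h^d$, and the other cubes have $P(u\in Q)\le3\tau h^d$. If $\chi$ is the indicator of the retained union, it follows that $P\{\chi(u)=0\}\le C\tau$.

The Brudnyi–Ganzburg inequality [2] states that
$$\sup_Q|\varphi|\le(4d|Q|/|V|)^s\sup_V|\varphi|$$
for polynomials of degree at most $s$ and measurable $V\subset Q$, where $|\cdot|$ denotes volume. For $c$ small, the part of $Q$ where $|\varphi|<c\tau^s\sup_Q|\varphi|$ therefore has probability at most $\tau h^d/2$. Since $\tau^{2s+1}=h$, equivalence of norms on polynomials gives
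$$E\,\psi(u,u)\psi(u,u)^\top\succeq ch^{d+1}I.\tag{B.4}$$

*The gradients.* Let $\theta_k^*$ collect the Taylor coefficients of $g_k$ at the retained centers, in the basis $\psi$. By (B.3), (B.4) and $\pi_k\ge1/L$, the empirical Gram matrix in the second block is at least $ch^{d+1}I$. On retained cubes,
$$Y_k-\theta_k^{*\top}\psi(u^{(0)},u^{(0)})=\varepsilon_k+O(h^{10d+9}),\qquad\varepsilon_k=Y_k-m_k(x).$$
Also $\|P_n\delta_k\varepsilon_k\psi(u^{(0)},u^{(0)})\|\le n^{-a}$. The coefficient error is thus at most $Ch^{9d+8}$, and
$$\|G_k(x)-\chi(u^{(0)})\nabla g_k(u)\|\le Ch^{9d+7}.\tag{B.5}$$

*The Gram matrix of (2.2).* Define
$$\mathcal E(\Theta,\theta)=\sum_kE\,\pi_k(x)\chi(u)\{\nabla g_k(u)^\top\Theta^\top z+\theta_k^\top\psi(u,u)\}^2.$$
Bound $\pi_k$ below, condition on $u$, and use (2.1). This gives
$$\mathcal E(\Theta,\theta)\ge L^{-1}(L^{-1}-Cp\tau)\|\Theta\|^2\ge\|\Theta\|^2/(2L^2).$$
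By (B.4),
$$ch^{d+1}\|\theta\|^2\le\mathcal E(0,\theta)\le2\mathcal E(\Theta,\theta)+Cp\|\Theta\|^2\le Cp\,\mathcal E(\Theta,\theta).$$
Let $\widehat{\mathcal E}$ be the quadratic part of (2.2). Its regressors have norm at most $C\sqrt p$. By (B.3), (B.5) and the deviation bound,
$$|\widehat{\mathcal E}-\mathcal E|\le Cph^{9d+7}(\|\Theta\|^2+\|\theta\|^2)\le\mathcal E/2.$$
Consequently,
$$\min_\theta\widehat{\mathcal E}(\Theta,\theta)\ge\|\Theta\|^2/(4L^2).\tag{B.6}$$

*Contraction.* On retained cubes, Taylor's theorem, (B.2) and (B.5) give
$$Y_k=\theta_k^{*\top}\psi(u^{(0)},u^{(j)})+G_k(x)^\top(B-B^{(j)})^\top z+r_k+\varepsilon_k,$$
where $|r_k|\le C(n^{-1}+\sqrt p\,h^{9d+7}\Delta_j)$. Elsewhere all regressors vanish.

For each $k$, remove from the regressors for $\Theta$ their empirical projection on the regressors for $\theta_k$. Let $\Pi_k$ project onto the resulting columns. It has rank at most $pd$ and depends only on the covariates and the indicators for the $k$th response. Given these, the observed errors form a vector $\boldsymbol\varepsilon_k$ of independent centered variables with variances at most $L$. Thus $E\|\Pi_k\boldsymbol\varepsilon_k\|^2\le Lpd$.

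The column space of the stacked residual regressors lies in the direct sum of the ranges of the $\Pi_k$. Hence (B.6) gives
$$\Delta_{j+1}\le n^{-a/2}\Delta_j+C/n+\xi_j,\qquad\xi_j^2=Cn^{-1}\sum_k\|\Pi_k\boldsymbol\varepsilon_k\|^2,$$
with $E\xi_j^2\le Cp/n$. In particular, $\Delta_{j+1}\le n^{-a}$ except with probability $Cn^{-a}$, so the induction continues.

Outside an event of probability $Cn^{-a}$, we conclude that $\Delta_J\le Cn^{-1/2}+\sum_{j<J}\xi_j$. Markov's inequality finishes the proof. □

Lemmas B.1 and B.2 prove the probability bound of Theorem 2.2.

*Genericity of (G2).* Let $q>d$. On the $2d$-dimensional manifold $\mathbb R^d\times\mathbb S^{d-1}\times\mathbb R$, define
$$F(u,e,\lambda)=\int_0^1Dg(u+v\lambda e)e\,dv.$$
For $\lambda\ne0$, this equals $\{g(u+\lambda e)-g(u)\}/\lambda$.

Require that $DF$ be surjective at every zero of $F$ in the compact set $\mathcal K=K\times\mathbb S^{d-1}\times[0,2\sqrt d]$. This requirement is open in $g$. Adding a linear map $u\mapsto Tu$ to $g$ adds $Te$ to $F$, and $T\mapsto Te$ is surjective. By the parametric form of Sard's theorem, zero is a regular value for almost every $T$. The requirement is therefore dense.

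When it holds, $F$ is part of a local coordinate system near each zero in $\mathcal K$. For small $\epsilon$, the set $\mathcal K\cap\{\|F\|<\epsilon\}$ is then covered by $C\epsilon^{q-2d}$ balls of radius $\epsilon$, and it is empty if $q>2d$. Its projection to $K$ contains $\{\ell<\epsilon\}$ and has volume at most $C\epsilon^{q-d}\le C\epsilon$. This proves (G2).

For an embedding, $F$ does not vanish on the compact subset where $u+\lambda e\in K$, so $\inf\ell>0$. Condition (G1) holds with codimension one. □

*Finite precision.* Round the covariates and responses with error at most $n^{-9}$, and use sufficiently accurate rational values for the tuning parameters and the grid shift. With probability $1-O(1/n)$, all responses are at most $n$ in absolute value.

In Step 1, apply the least squares bound to the rounded variables. Their regression function differs from $m$ by $O(n^{-9})$. The values $Q_t(\beta^\top x)$ change by the same order, since $\beta$ and the coefficients of $Q_t$ are bounded. In Steps 2 and 3, rounding adds $O(n^{-7})$ to the matrix errors and to the remainders $r_k$. All bounds above absorb these terms.

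The least squares problems are now rational. Step 1 passes only group labels between iterations, and Step 3 has a bounded number of iterations. The bit complexity is therefore polynomial.

## Appendix C. Proofs of Proposition 3.1, Theorem 3.1 and Corollary 3.1

**Proof of Proposition 3.1.** Put $\epsilon=n^{-1/(d+2)}$. Choose a finite set of the pairs $(b,f)$ in (C3) that approximates every $b$ within $\epsilon/\sqrt p$, and every $f$ within $\epsilon$ on the ball of radius $L^{3/2}\sqrt p$. The standard entropy bound for Lipschitz functions allows its cardinality $\mathcal N$ to satisfy $\log\mathcal N\le Cp^{d+1}\epsilon^{-d}$.

Over this set, minimize
$$P_n\Big[\sum_k\delta_k\{f_k(b^\top x)^2-2Y_kf_k(b^\top x)\}+\operatorname{dist}^2(b^\top x,K)\Big]$$
using the first third of the sample. The population excess over the true value lies between $\mathcal R/L$ and $\mathcal R$. It is at most $C\epsilon^2$ for some pair in the set, because $g|_K$ extends to an admissible $f$ by projection onto $K$.

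The summands have an envelope with second moment at most $Cp^2$. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected uniform deviation by $Cp(\log\mathcal N/n)^{1/2}$. The minimizer thus satisfies $E\mathcal R\le Cp^{d+1}\epsilon$.

By Markov's inequality and (C3), it has $\|b-\beta\|\le p\epsilon^{1/(2L)}\le n^{-a}$ except with probability $n^{-a}$. Apply Lemma B.2. □

A *chord family* is a pair of smooth embeddings $\phi_\pm:K\to\operatorname{int}K$ with $g\circ\phi_+=g\circ\phi_-$. Its chords have midpoints and half-differences
$$v=(\phi_++\phi_-)/2,\qquad e=(\phi_+-\phi_-)/2.$$
Call $g$ *rigid* if it has finitely many chord families satisfying the following conditions for all $d\times d$ matrices $T$ and all $\epsilon>0$.

**(R1)** If $\operatorname{dist}(v+Te,K)\le\epsilon$ and $\|g(v+Te)-g(v+e)\|\le\epsilon$ for every chord, then
$$\min(\|T-I\|,\|T+I\|)\le C(1+\|T\|)^3\epsilon^{1/3}.$$

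**(R2)** For either fixed sign, if $Dg(v\pm e)Te=0$ for every chord, then $T=0$.

**Lemma C.1.** *For $q\le d$, there is an open set $\mathcal H$ of rigid links satisfying Theorem 3.1(a). If $q<d$, the conclusion of (R1) needs only the second inequality, for the chords with $v+Te\in K$.*

**Proof.** *The case $q<d$.* Fix distinct interior points $v_1,\dots,v_{d^2}$. Define $\mathcal H$ by three requirements:

1. Every $Dg(v_j)$ has rank $q$.
2. Only scalar matrices preserve all the spaces $\ker Dg(v_j)$.
3. We have $D^2g(v_1)[e_*,e_*]\ne0$ for some $e_*\in\ker Dg(v_1)$.

These requirements define an open set. To see that it is dense, note that derivatives at finitely many points can be perturbed freely by adding polynomials. Since $1\le d-q\le d-1$, the $(d-q)$-dimensional invariant subspaces of a nonscalar matrix form a proper algebraic subset of the Grassmannian. Each successive kernel can therefore be perturbed to lower the dimension of the space of preserving matrices, until only scalars remain. The second derivative can then be perturbed separately.

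Choose a basis of each kernel, including $e_*$ in the first. For each basis vector, the implicit function theorem gives an embedding $\phi:K\to\operatorname{int}K$ such that $\phi(0)=v_j$, the vector $e_0=\partial_1\phi(0)$ is parallel to that basis vector, and $g\circ\phi$ does not depend on the first coordinate. Put $\phi_\pm(\xi)=\phi(\pm\xi_1,\xi_2,\dots,\xi_d)$.

At $\xi=(\lambda,0,\dots,0)$, we have $v=v_j+O(\lambda^2)$ and $e=\lambda e_0+O(|\lambda|^3)$. Write $\Lambda=1+\|T\|$. If $\Lambda|\lambda|\le c$, then $v+Te\in K$ and
$$g(v+Te)-g(v+e)=\lambda Dg(v_j)Te_0+\frac{\lambda^2}2\big\{D^2g(v_j)[Te_0,Te_0]-D^2g(v_j)[e_0,e_0]\big\}+O(\Lambda^3|\lambda|^3).$$

The conclusion of (R1) is trivial when $\Lambda\epsilon^{1/3}>c$. Otherwise take $\lambda=\pm\epsilon^{1/3}$. Subtracting the two expansions gives $\|Dg(v_j)Te_0\|\le C\Lambda^3\epsilon^{2/3}$. Requirement 2 then yields
$$\|T-\mu I\|\le C\Lambda^3\epsilon^{2/3},\qquad\mu=\operatorname{tr}(T)/d.$$
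Adding the expansions and using requirement 3 gives $|\mu^2-1|\le C\Lambda^3\epsilon^{1/3}$. This proves (R1) in the stronger form.

For (R2), the terms of order $\lambda$ in $Dg(v\pm e)Te=0$ force $T=\mu I$. The terms of order $\lambda^2$ then give $\mu D^2g(v_1)[e_*,e_*]=0$, so $\mu=0$.

*The case $q=d$.* Let $\mathcal H$ consist of links having distinct regular values $t_1,\dots,t_{d+1}\notin g(\partial K)$ as follows. Each finite fiber $F_j=K\cap g^{-1}(t_j)$ contains two marked points $v_j\pm e_j$. Every $d$ of the $e_j$ are linearly independent, and
$$v_j+Te_j\in F_j\ \text{ for all }j\quad\Longrightarrow\quad T=\pm I.\tag{C.1}$$
Under small perturbations of $g$, these fibers keep their cardinalities and move continuously. Condition (C.1) says that finitely many linear systems of full column rank are inconsistent. Thus $\mathcal H$ is open.

Suppose that $g$ is not an embedding. There are then distinct interior points whose difference quotient is arbitrarily small. A small linear perturbation makes their images equal, and a further perturbation makes the derivatives at both points invertible. An open set of values now has at least two preimages. By Sard's theorem, choose distinct regular values $t_j$ in this set, outside the null set $g(\partial K)$.

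Precomposition with a diffeomorphism near the identity, supported in $\operatorname{int}K$, moves the points of $\bigcup_jF_j$ independently. First arrange that every $d$ of the $e_j$ are independent. Their linear relation $\sum_j\alpha_je_j=0$ then has all $\alpha_j\ne0$.

For points $w_j\in F_j$, the system $v_j+Te_j=w_j$ is consistent exactly when $\sum_j\alpha_j(w_j-v_j)=0$. If all $w_j$ are marked, this forces a common sign, and $T=\pm I$. If some $w_j$ is unmarked, a generic small movement of the unmarked points destroys the equality. Hence $g$ lies in the closure of $\mathcal H$.

For $g\in\mathcal H$, take as chord families the local inverses of $g$ through $v_j\pm e_j$, over a small cube centered at $t_j$. Condition (R2) follows because the derivatives are invertible and the $e_j$ span $\mathbb R^d$.

For (R1), we may assume that $\epsilon$ is small. Compactness and regularity place each $v_j+Te_j$ within $C\epsilon$ of $F_j$. The finitely many inconsistent systems are then excluded, and (C.1) puts $T$ within $C\epsilon$ of $I$ or $-I$. □

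**Proof of Theorem 3.1.** Fix a rigid link. By the theorem of Valiant and Vazirani [20], $\mathrm{NP}\subset\mathrm{P/poly}$ if randomized circuits of polynomial size can find the satisfying assignment of every Boolean circuit that has exactly one.

Represent true and false by $1$ and $-1$. A NAND gate with inputs $w_i,w_j$ and output $w_k$ is correct exactly when
$$w_i+w_j+2w_k-w'=1$$
for a new variable $w'\in\{\pm1\}$, which is then uniquely determined. Require also that the output of the circuit equal $1$. It thus suffices to solve a system of at most $N$ equations
$$\zeta_l^\top w=1\tag{C.2}$$
with a unique solution $w\in\{\pm1\}^N$. Each $\zeta_l$ has at most four nonzero entries, all integers of absolute value at most two. We may assume that $N$ is large.

*The distribution.* Put $p=d(N+1)$, and divide $z$ into blocks $z_1,\dots,z_N\in\mathbb R^d$. Let $\omega_1=1/2$ and $\omega_i=1/\{2(N-1)\}$ for $i>1$. Define the corresponding blocks of $B$ by
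$$B_i=\sqrt{\omega_i}\,w_iI_d.$$
By (R2), there is an interior point $v_0$ with $Dg(v_0)\ne0$. Let $K'\subset\operatorname{int}K$ be a cube centered there.

Draw $x$ from an equal mixture of the following three types. All unspecified blocks are zero.

- **Type 0.** Take $x_d$ uniform on $K$.
- **Type 1.** Choose $i$ with probability $\omega_i$, a chord family uniformly, and its parameter uniformly in $K$. Put $x_d=v$ and $z_i=e/\sqrt{\omega_i}$.
- **Type 2.** Choose $l$ uniformly, $v$ uniformly in $K'$, and $e$ uniformly in $K$. Put $x_d=v-e/\sqrt N$ and $z_i=\zeta_{li}e/\sqrt{N\omega_i}$.

The respective indices are $x_d$, $v+w_ie$, and $v$. The respective means are $g(x_d)$, $g(v+e)$, and $g(v)$. None of these means depends on $w$.

Make two modifications, using a small number $\rho$ that is a power of $1/2$. In Types 1 and 2, add independent uniform noise on $[-\rho,\rho]$ to the coordinates of $x_d$ and of the active blocks. There are at most $5d$ such coordinates.

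Then, with probability $\rho$, replace the draw by one with $u$ uniform on $K$ and $z$ independently uniform on a ball of radius $C\sqrt p$ that contains all previous values. The resulting law dominates a positive density on its convex support. Given $x$, let the $Y_k\in\{\pm1\}$ be independent and fully observed, with means $g_k(\beta^\top x)$.

*Verification of (C1) and (C2).* For small $\rho$, the index lies in $K$. Its density is bounded because the chord endpoints are embeddings and convolution preserves a density bound. Also $\|\beta\|^2=2d$ and $\|x\|^2\le Cp$.

Type 0 gives $P(z=0|u)\ge c$. A random vector $V$ with $P(V=0)\ge c$ satisfies $E\|V-EV\|^2\ge cE\|V\|^2$, by the Cauchy–Schwarz inequality. The left side of (2.1) is therefore at least $cE\|Dg(u)\Theta^\top z\|^2$.

By (R2), the quadratic forms $T\mapsto E\|Dg(v\pm e)Te\|^2$ are positive definite. Type 1 thus contributes at least $(c-C\rho)\sum_i\|\Theta_i\|^2$, where $\Theta_i$ are the blocks of $\Theta$. Conditions (C1) and (C2) follow for $L\ge L_0(g)$. By Remark 2.1, $\operatorname{span}(\beta)$ is the central mean subspace.

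*Verification of (C3).* Take $L$ at least the Lipschitz constant of $g$ on $K$, and fix $(b,f)$. Let $\epsilon$ be the maximum of the square root of the integrand in $\mathcal R(b,f)$ over the unmodified support, capped at one. This square root is $C$-Lipschitz on the full support.

Each choice of type, block, equation and family has probability at least $c/p$. Given that choice, $x$ is a $C\sqrt p$-Lipschitz image of a uniform vector in a unit cube of dimension at most $7d$. These images contain the unmodified support. Integrating near a maximizing point gives
$$\mathcal R(b,f)\ge c(\epsilon/p)^{7d+2}.\tag{C.3}$$

Suppose first that $\epsilon\le p^{-5}$. Type 0 gives $\|f-g\|\le\epsilon$ on $K$, and hence $\|f-g\|\le C\epsilon$ within distance $\epsilon$ of $K$. Put $T_i=\widetilde B_i^\top/\sqrt{\omega_i}$, so that $\|T_i\|\le C\sqrt p$. Type 1 and (R1) give signs $\widetilde w_i$ such that
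$$\|T_i-\widetilde w_iI\|\le Cp^{3/2}\epsilon^{1/3}=o(1).\tag{C.4}$$

For Type 2,
$$b^\top x=v+N^{-1/2}\Big(\sum_i\zeta_{li}T_i-I\Big)e.$$
If $\zeta_l^\top\widetilde w\ne1$, integrality and (C.4) show that the matrix in parentheses has smallest singular value at least $1/2$. Taking $v=v_0$, we would obtain $\|g-g(v_0)\|\le2\epsilon$ on the ball of radius $1/(2\sqrt N)$ about $v_0$. This contradicts $Dg(v_0)\ne0$ for large $N$.

Thus $\widetilde w$ solves (C.2), and $\widetilde w=w$. Since $\sum_i\omega_i=1$, (C.4) gives
$$\|b-\beta\|\le Cp^2\epsilon^{1/3}.$$
The same inequality holds when $\epsilon>p^{-5}$, because $\|b-\beta\|\le2L$. Combining it with (C.3) yields
$$\mathcal R(b,f)\ge(\|b-\beta\|/p^3)^{21d+6}\ge(\|b-\beta\|/p)^L$$
for $L>63d+18$ and large $p$. When $q<d$, the last statement of Lemma C.1 gives the same argument without the distance term.

*The reduction.* Suppose that a polynomial estimator uses $n\le p^A$ observations. We simulate its input from (C.2) without knowing $w$.

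Omit the replacement draw of probability $\rho$. In Types 1 and 2, round the continuous parameters to a grid of mesh $\rho^2/p$. Store dyadic approximations, with error $O(\rho^2)$, to the active coordinates before the noise is added. Store also the means listed above on such a grid, for all three types. These tables have size polynomial in $p/\rho$. They depend only on $g,N,\rho$ and the finitely many possible patterns of nonzero coefficients.

Shifting a uniform cube of side $2\rho$ by $O(\rho^2)$ changes its law by $O(\rho)$ in total variation. The stored response means also have error $O(\rho)$, and the mixture weights can be sampled to that accuracy. The required digits of the uniform variables come from random bits. A circuit of polynomial size therefore simulates one observation within total variation $C\rho$.

Choose $\rho\asymp1/n$ with $Cn\rho\le1/20$. On the simulated sample, the estimator has $\|\widehat\beta-\beta\|\le1/2$ with probability greater than $0.6$. The first entry of $B_1$ is $w_1/\sqrt2$, so the sign of its estimate reveals $w_1$.

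Repeat $O(\log N)$ times and take a majority. Doing this with each variable placed first recovers $w$ with high probability. Hence $\mathrm{NP}\subset\mathrm{P/poly}$. □

**Proof of Corollary 3.1.** For $q>d$, take the open dense set of Theorem 2.2. For $q\le d$, take the union of $\mathcal H$ and the embeddings.

A link satisfying (G1) and (G2) has $\ell>0$ almost everywhere, and Appendix B gives a polynomial estimator for it. For a link in $\mathcal H$, the chord families of Lemma C.1 give a set of positive volume whose points share their image with another point. Theorem 3.1 excludes a polynomial estimator for such a link. □

## Appendix D. Proof of Theorem 3.2

It suffices to show that, for each integer $A$, the set $\mathcal L_A$ of links learnable with exponent $A$ is nowhere dense. Suppose that $\mathcal L_A$ is dense in a nonempty open set $\mathcal U$.

Choose $g\in\mathcal U$ with $Dg(0)$ of rank $q$, and put $t=g(0)$. Since $q<d$, the fiber through zero contains a smooth arc. After relabeling coordinates, we may write it as $\Gamma:[-2\lambda_0,2\lambda_0]\to\operatorname{int}K$, with $\Gamma_1(\lambda)=\lambda$.

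Approximate $\Gamma$ in $C^\infty$ by a polynomial arc $\widetilde\Gamma$ with the same first coordinate, and let $r$ be its degree. Let $\chi$ be a smooth function supported in $(-2\lambda_0,2\lambda_0)$ and equal to one on $[0,\lambda_0]$. For a sufficiently close approximation, the arc stays in $K$ and
$$g^{[0]}(u)=g(u)-\chi(u_1)\big[g\{\widetilde\Gamma(u_1)\}-t\big]$$
belongs to $\mathcal U$. This link equals $t$ on $\widetilde\Gamma([0,\lambda_0])$.

We now use the familiar representation of a parity as a cosine of a sum of bits. Let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^q$. For each $k$, choose $\eta_k>0$ so small that $|t_1|+2\eta_k<1$ and
$$g^{[k]}(u)=g^{[0]}(u)+\eta_k\cos(\pi ku_1/\lambda_0)\mathbf e_1$$
belongs to $\mathcal U$. The degree $r$ does not depend on $k$.

For $\omega\in\{0,1\}^N$, let $x$ list the monomials in $\omega$ of degree at most $r$. Then $x\in\{0,1\}^p$ with $p\le(N+1)^r$. For each $S$ of size $k$, there is $\beta$ such that
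$$\beta^\top x=\widetilde\Gamma\Big(\frac{\lambda_0}k\sum_{i\in S}\omega_i\Big),\qquad g^{[k]}(\beta^\top x)=t+\eta_k(-1)^{\sum_{i\in S}\omega_i}\mathbf e_1.$$
Given a noisy parity label $\sigma\in\{\pm1\}$, draw independent signs $Y_1,\dots,Y_q$ with mean vector $t+2\eta_k\sigma\mathbf e_1$. Given $x$, these signs are independent with mean vector $g^{[k]}(\beta^\top x)$.

Put $\epsilon=\eta_k^2/100$ and $n=\lceil(p/\epsilon)^A\rceil$. By density, choose $g'\in\mathcal L_A$ with
$$\sup_K\|g'-g^{[k]}\|\le\min\{\eta_k/10,\ 1/(100qn)\}.$$
A sample of size $n$ generated above is within total variation $0.01$ of a sample with link $g'$. Dyadic approximation of the sampling probabilities adds at most $0.01$.

Run the circuit for $g'$ and return the sign of $\widehat m_1(x)-t_1$, with $t_1$ stored to accuracy $\eta_k/10$. By Markov's inequality, this sign differs from the parity with probability at most
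$$\epsilon/(0.8\eta_k)^2+0.02<0.1.$$
For every fixed $k$ and all large $N$, the resulting circuit has size at most $N^{A'}$, where $A'$ depends only on $A$ and $r$. This contradicts (SP). □

## References

[1] A. Blum, R. Rivest, Training a 3-node neural network is NP-complete, Neural Netw. 5 (1992) 117–127.

[2] Yu. Brudnyi, M. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR Izv. 7 (1973) 345–356.

[3] J. Bruna, D. Hsu, Survey on algorithms for multi-index models, 2025, arXiv:2504.05426.

[4] R.D. Cook, B. Li, Dimension reduction for conditional mean in regression, Ann. Statist. 30 (2002) 455–474.

[5] A. Dalalyan, A. Juditsky, V. Spokoiny, A new algorithm for estimating the effective dimension-reduction subspace, J. Mach. Learn. Res. 9 (2008) 1647–1678.

[6] G.-L. Fan, H.-X. Xu, H.-Y. Liang, Dimension reduction estimation for central mean subspace with missing multivariate response, J. Multivariate Anal. 174 (2019) 104542.

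[7] M. Fickus, D. Mixon, A. Nelson, Y. Wang, Phase retrieval from very few measurements, Linear Algebra Appl. 449 (2014) 475–499.

[8] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, J. Sorrell, Multicalibration as boosting for regression, 2023, arXiv:2301.13767.

[9] M. Golubitsky, V. Guillemin, Stable Mappings and Their Singularities, Springer, New York, 1973.

[10] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, New York, 2002.

[11] M. Hristache, A. Juditsky, J. Polzehl, V. Spokoiny, Structure adaptive approach for dimension reduction, Ann. Statist. 29 (2001) 1537–1566.

[12] S. Kakade, A. Kalai, V. Kanade, O. Shamir, Efficient learning of generalized linear and single index models with isotonic regression, 2011, arXiv:1104.2018.

[13] A. Kalai, Learning monotonic linear functions, in: Proc. COLT, 2004.

[14] A. Kalai, R. Sastry, The Isotron algorithm: high-dimensional isotonic regression, in: Proc. COLT, 2009.

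[15] A. Lanteri, M. Maggioni, S. Vigogna, Conditional regression for single-index models, Bernoulli 28 (2022) 3051–3078.

[16] K.C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316–327.

[17] Y. Ma, L. Zhu, On estimation efficiency of the central mean subspace, J. R. Stat. Soc. Ser. B 76 (2014) 885–901.

[18] M.J. Song, I. Zadik, J. Bruna, On the cryptographic hardness of learning single periodic neurons, in: Proc. NeurIPS, 2021.

[19] G. Valiant, Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem, J. ACM 62 (2015), Article 13.

[20] L. Valiant, V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986) 85–93.

[21] Y. Wu, M. Maggioni, The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality, 2026, arXiv:2611.20275.

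[22] Y. Xia, H. Tong, W.K. Li, L.X. Zhu, An adaptive estimation of dimension reduction space, J. R. Stat. Soc. Ser. B 64 (2002) 363–410.

[23] L. Zhu, W. Zhong, Estimation and inference on central mean subspace for multivariate response data, Comput. Statist. Data Anal. 92 (2015) 68–83.
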